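\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\Rf{\mathfrak R}
\def\Tf{\mathfrak T}
\def\Uf{\mathfrak U}
\def\Cc{\mathcal C}
\def\dd{\mathrm d}
\def\e{\mathrm e}

\title{Credible sets for bank monitoring\\ with many types or unequal discount rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hern\'andez Santib\'a\~nez, Possama\"i and Zhou computed the credible set of a securitisation model with moral hazard and two types of banks, which differ in how they value payments. We extend their theorem in two directions, for pools of any size. First, for any compact set of such types, finite or not, we find in closed form the utility profiles of truthful menus in which a contract may be drawn by an initial lottery. The lottery is unnecessary when the lowest type's utility exceeds an explicit level. Above a second level a single contract suffices, which determines the credible set in its original sense outside a bounded region. Neither level can be lowered uniformly over sets of types, and with three types the original credible set is not convex. Second, for two banks which also differ in discount rate and monitoring efficiency, a case left open by these authors, we determine exactly when the upper boundary is finite and compute it. When it is finite, and apart from a case of equality between the parameters, we obtain the whole credible set.
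\end{abstract}

\section{Introduction}

When an Agent has both private information and a private action, she can lie about the first and then deviate from the second. Myerson \cite{My82} gave the general formulation of such problems, in which the Principal offers a menu of possibly random contracts. In dynamic models these double deviations enlarge the state of the problem. The continuation value of the Agent, which is sufficient under pure moral hazard (Sannikov \cite{Sa}), must be supplemented by the values that the other types would draw from the same contract. This idea is due to Fernandes and Phelan \cite{FP} in discrete time, and Doepke and Townsend \cite{DT} observed that upper bounds on off-path values are enough. Cvitani\'c, Wan and Yang \cite{CWY} developed the approach in continuous time. They call the additional variables \emph{temptation values}, and the set of jointly attainable values the \emph{credible set}.

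Our starting point is the article of Hern\'andez Santib\'a\~nez, Possama\"i and Zhou \cite{HPZ}. It adds adverse selection to the bank monitoring model of Pag\`es \cite{Pa} and Pag\`es and Possama\"i \cite{PP}, itself related to Biais, Mariotti, Rochet and Villeneuve \cite{BMRV}. Its main theorem is an explicit formula for the credible set \cite[Theorem 4.1, Propositions 4.2 and 4.4]{HPZ}, proved by solving a recursive system of variational inequalities. The formula requires that there be two types, and that they differ only in their valuation of payments. Banks with different discount rates and monitoring efficiencies are left for future research in \cite[Appendix F.2]{HPZ}.

The closest later work that we know of is by Alonso Alvarez, Ekren and Huang \cite{AEH}. They describe the credible set of a Brownian model with two types through two nonlinear PDEs, and note that with more types their method needs smooth solutions of a curvature flow equation. Tian, Zhang, Sun and Duenyas \cite{TZSD} find the optimal menu for two types in a model of Poisson breakthroughs. Many types have been treated in static models: Alon, D\"utting and Talgam-Cohen \cite{ADT} characterise implementable action rules by linear programming duality, and Castiglioni, Marchesi and Gatti \cite{CMG} show the advantages of menus of random contracts. Kr\v sek and Possama\"i \cite{KP} use randomisation to prove existence of optimal contracts in continuous time. We know of no closed form for a credible set in continuous time with more than two types.

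Our first result, Theorem \ref{th:main}, is such a closed form for menus of random contracts in the model of \cite{HPZ}. It holds for every compact set of types and every pool size. For two types, menus and lotteries add nothing and we recover the theorem of \cite{HPZ}. For three types a new, nonlinear, constraint appears, and no constraint on four or more types is ever needed. Theorem \ref{th:det} then returns to contracts without lotteries. With $j$ loans, the formula remains exact for menus when the lowest type receives at least the incentive threshold $b_j$. It is exact for a single contract when she receives at least $b_1+\dots+b_j$. Proposition \ref{pr:sharp} shows that the formula can fail below these levels, and that convexity of the credible set is lost with three types. We do not have a formula for contracts without lotteries in the remaining bounded region.

The proof uses no HJB equation. Its main step is a deviation in which a lower type skips the first part of the monitoring done by a higher type. This gives a scaling inequality between their utilities. Combined with convexity, it shows that once a type's utility and marginal utility are fixed, one lottery between two contracts minimises the temptation values of all the other types at once. The elementary contracts that we use come from, or are small variants of, those in \cite[Appendices B and C]{HPZ}.

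Our second result, Theorem \ref{th:het}, concerns the question of \cite[Appendix F.2]{HPZ}, with two banks and no lotteries. We show that the condition on discount rates suggested there is necessary and sufficient for the upper boundary to be finite, and we compute this boundary. If the condition is strict for some pool size, the lower boundary collapses: a contract may be worth arbitrarily much to the bad bank, and almost the minimum to the good one.

Section \ref{s:model} sets out the model and Section \ref{s:bank} studies the bank's value as a function of her type. Section \ref{s:cred} describes the credible sets. Section \ref{s:opt} solves the investor's problem when the bank does not discount and has a large reservation utility. Section \ref{s:ext} treats unequal discount rates. Proofs are in the Appendix.

\medskip
\noindent{\bf Notations:} We write $x^+:=\max\{x,0\}$, $\inf\emptyset:=\infty$ and $1/\infty:=0$. The subdifferential of a convex function $U$ is $\partial U$. A function on a subset of $\R$ is called convex if the slopes of its successive chords are non-decreasing.

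\section{The model}\label{s:model}

\subsection{Preliminaries}

Apart from the set of types and the lotteries, the model is that of \cite{HPZ}. A bank (she) with discount rate $r\ge0$ manages a pool of $j\geq1$ loans for an investor (he) who does not discount. Each loan pays $\mu>0$ per unit of time until it defaults. Let $J_t$ be the number of performing loans, and $\tau^1$ the first default time. A \emph{strategy} is a predictable process $k$, where $k_t\in\{0,\dots,J_{t-}\}$ is the number of loans left unmonitored. The bank receives a private benefit $Bk_t$ per unit of time, and under the associated probability $\P^k$ defaults have intensity
\[
\alpha_{J_{t-}}(J_{t-}+\varepsilon k_t).
\]
The constants $B$, $\varepsilon$ and $\alpha_1,\dots,\alpha_j$ are positive and otherwise arbitrary. The bank's type $\rho$ is her valuation of a unit of payment. It lies in a non-empty compact set $\Rf\subset(0,\infty)$, with minimum $\rho_*$. The model is stationary, so that we always start at time $0$.

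For $1\le i\le j$, define
\begin{gather*}
\lambda_i:=i\alpha_i,\quad \Lambda_i:=(1+\varepsilon)\lambda_i,\quad b_i:=\frac{B}{\varepsilon\alpha_i},\quad c_i:=\frac{Bi}{r+\Lambda_i},\quad \gamma_i:=b_1+\dots+b_i,\\
C_i:=\frac{Bi+\Lambda_iC_{i-1}}{r+\Lambda_i},\qquad C_0:=\gamma_0:=0.
\end{gather*}
We omit the index when it equals $j$, and we set
\[
\kappa:=r+\lambda,\quad K:=r+\Lambda,\quad \delta:=\Lambda-\lambda,\quad p:=K/\kappa>1,\quad q:=1-1/p.
\]
The identities $c=qb$ and $b-c=b/p$ will be used throughout.

\subsection{Description of the contracts}

A \emph{contract} is a pair of predictable processes $\Psi=(\theta,D)$. After a default at time $t$, the pool is maintained with probability $\theta_t$ and liquidated otherwise. The relationship ends at the time $\tau$ of liquidation or of the last default, and the filtration is generated by defaults and liquidation. The cumulative payment $D$ is right-continuous and non-decreasing, with $D_{0-}=0$. We require that
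\[
X:=\int_{[0,\tau]}\e^{-rt}\dd D_t
\]
be $\P^0$-integrable. Since $\dd\P^k/\dd\P^0\le(1+\varepsilon)^j$, the expectation $\E^k[X]$ is then bounded in $k$. All the contracts that we construct have payments of at most linear growth. Our results therefore also hold under the stronger integrability condition of \cite{HPZ}.

The \emph{profile} of a contract is the function
\begin{equation}\label{eq:U}
U(\rho):=\sup_k\big\{\rho\,a(k)+m(k)\big\},\qquad a(k):=\E^k[X],\quad m(k):=\E^k\bigg[\int_0^\tau\e^{-rt}Bk_t\,\dd t\bigg].
\end{equation}
We consider it for all $\rho>0$, including values outside $\Rf$. A \emph{random contract} is a finite lottery over contracts, drawn publicly after the bank has made her choice in the menu and before she starts monitoring. Its profile is the corresponding average of profiles. The word contract alone always means that there is no such lottery.

\section{The bank's problem}\label{s:bank}

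The results of this section are proved in Appendix \ref{a:bank}.

\subsection{Dynamics and elementary contracts}

The first two lemmas are versions of \cite[Propositions 4.1 and 3.1]{HPZ}.

\begin{Lemma}\label{le:C}
The increments $\Delta_i:=C_i-C_{i-1}$ satisfy $0<\Delta_i<b_i$ and $rC_i+\Lambda_i\Delta_i=Bi$. For every contract and strategy, $m(k)+\E^k[\e^{-r\tau}C_{J_\tau}]\le C$, with equality if the bank never monitors.
\end{Lemma}

Fix a contract and a type. Up to $\tau^1$, the processes $\theta$ and $D$ coincide with deterministic functions $\theta(t)$ and $D(t)$. Let $V(t)$ be the bank's value at time $t$, after any payment made at $t$, if there has been no default. We set $V(0-):=U(\rho)$. Let $W(t)$ be $\theta(t)$ times her value in the contract for $j-1$ loans which follows a first default at $t$, with $W:=0$ if $j=1$. Define
\[
\varphi(h):=\min\{\lambda h,\Lambda h-Bj\},\quad f(u,w):=ru+\varphi(u-w),\quad g(u):=f(u,0)=\kappa\min\{u,p(u-c)\}.
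\]

\begin{Lemma}\label{le:ode}
The function $V$ is right-continuous, has locally finite variation, and satisfies
$\dd V(t)=f(V(t),W(t))\dd t-\rho\,\dd D(t)$.
\end{Lemma}

The equation $V'=g(V)$ is linearised by the increasing bijection $\Phi:[c,\infty)\to[0,\infty)$ given by
\begin{equation}\label{eq:Phi}
\Phi(u):=b\Big(\frac{u-c}{b-c}\Big)^{1/p}\ \text{ if }u\le b,\qquad \Phi(u):=u\ \text{ if }u\ge b,
\end{equation}
since $\Phi'g=\kappa\Phi$ on $(c,\infty)$.

\begin{Lemma}\label{le:elem}
Adding an initial payment $\ell\geq 0$ to a contract adds $\ell\rho$ to its profile. Moreover, each of the following functions of $\rho$ is the profile of a contract.
\begin{itemize}
\item[$(i)$] $m+a\rho$, for $a\ge0$ and $m\in[c,C]$.
\item[$(ii)$] $\max\{a\rho,\,c+a\rho/p\}$, for $a\ge0$. The contract has $\theta\equiv0$ and pays a fee at the constant rate $\kappa a$.
\item[$(iii)$] $\Phi^{-1}\big(\e^{-\kappa T}\Phi(c+L\rho)\big)$, for $T,L\ge0$. The contract has $\theta\equiv0$ and pays a bonus $L$ at time $T$.
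\item[$(iv)$] A function equal to $\Phi^{-1}(b\rho/x)$ on $[\rho_*,\infty)$, for $x>0$. The contract has $\theta\equiv0$ and pays a constant fee after a delay.
\end{itemize}
\end{Lemma}

\subsection{Dependence on the type}

Define the slopes
\[
a_-(\rho,u):=\frac{(u-C)^+}{\rho},\qquad a_+(\rho,u):=\frac{\min\{u,\,p(u-c)\}}{\rho}.
\]

\begin{Proposition}\label{pr:scale}
Let $U$ be the profile of a random contract.
\begin{itemize}
\item[$(i)$] $U$ is convex and non-decreasing, $U(\rho)/\rho$ is non-increasing, and $(U(\rho)-C)/\rho$ is non-decreasing.
\item[$(ii)$] $U\geq c$, and $U(z\rho)-c\ge z^p\,(U(\rho)-c)$ for all $\rho>0$ and $z\in(0,1)$.
\item[$(iii)$] $\partial U(\rho)\subset[a_-(\rho,U(\rho)),a_+(\rho,U(\rho))]$ for all $\rho>0$, and $\Phi(U(\rho))/\rho$ is non-increasing.
\end{itemize}
\end{Proposition}

Part $(i)$ comes from letting one type copy another, as in \cite[Lemma 4.1]{HPZ}. Part $(ii)$ is the scaling inequality mentioned in the Introduction.

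\section{Credible set}\label{s:cred}

\subsection{Definition of the credible sets}

\begin{Definition}
Let $v:\Rf\to\R$ and $\rho\in\Rf$. A random contract with profile $U$ \emph{supports $v$ at $\rho$} if $U(\rho)=v(\rho)$ and $U\le v$ on $\Rf$. We denote by
\begin{itemize}
\item $\Cc_j(\rho)$ the set of functions supported at $\rho$ by a random contract, and $\Cc_j:=\bigcap_{\rho\in\Rf}\Cc_j(\rho)$;
\item $\Cc_j^{\rm det}$ the set of functions supported at each $\rho\in\Rf$ by a contract, which may depend on $\rho$;
\item $\Cc_j^{\rm one}$ the set of restrictions to $\Rf$ of profiles of contracts.
\end{itemize}
\end{Definition}

An element of $\Cc_j(\rho)$ is a feasible combination of a promise to type $\rho$ and of ceilings on all temptation values. The sets $\Cc_j$ and $\Cc_j^{\rm det}$ consist of the utilities delivered by truthful menus, with and without lotteries. The set $\Cc_j^{\rm one}$ is the credible set in the sense of \cite{HPZ}. Clearly $\Cc^{\rm one}_j\subset\Cc_j^{\rm det}\subset\Cc_j$.

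\subsection{The least temptation values}

Let $\rho>0$, $u\geq c$ and $a\in[a_-(\rho,u),a_+(\rho,u)]$, so that $m:=u-a\rho\in[0,C]$. If $m\ge c$, set $\Tf_{\rho,u,a}(z):=m+az$ for $z>0$. If $m<c$, then $a>0$. In this case set $\pi:=1-m/c$, $x:=\pi b/a$, and
\begin{equation}\label{eq:T}
\Tf_{\rho,u,a}(z):=\begin{cases}c+\pi(b-c)(z/x)^p,&0<z< x,\\ m+az,&z\ge x.\end{cases}
\end{equation}
The inequality $a\rho\le p(u-c)$ means that $x\le\rho$. In both cases, $\Tf_{\rho,u,a}$ therefore has value $u$ and slope $a$ at $\rho$.

\begin{Proposition}\label{pr:least}
If $U$ is the profile of a random contract, with $U(\rho)=u$ and $a\in\partial U(\rho)$, then $U\ge\Tf_{\rho,u,a}$. Conversely, each function $\Tf_{\rho,u,a}$ coincides on $[\rho_*,\infty)$ with the profile of a lottery between at most two contracts.
\end{Proposition}

\subsection{The main theorem}

For $v:\Rf\to\R$ and $\rho\in\Rf$, define
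\[
a_v(\rho):=\min\bigg\{a_+(\rho,v(\rho)),\ \inf_{z\in\Rf,\,z>\rho}\frac{v(z)-v(\rho)}{z-\rho}\bigg\}.
\]

\begin{Theorem}\label{th:main}
Let $j\ge1$, let $\Rf\subset(0,\infty)$ be compact, and let $\rho\in\Rf$. A function $v:\Rf\to\R$ belongs to $\Cc_j(\rho)$ if and only if
\begin{equation}\label{eq:main}
a_v(\rho)\ge a_-(\rho,v(\rho)),\quad\text{and}\quad v(z)\ge\Tf_{\rho,v(\rho),a_v(\rho)}(z)\ \text{ for all }z\in\Rf\text{ with }z<\rho.
\end{equation}
Hence $v\in\Cc_j$ if and only if \eqref{eq:main} holds for every $\rho\in\Rf$. This criterion simplifies in two cases.
\begin{itemize}
\item[$(i)$] If $\Rf$ is a non-degenerate interval, then $v\in\Cc_j$ if and only if $v$ is continuous and convex, and
\[
(v(\rho)-C)^+\le\rho v'(\rho)\le\min\big\{v(\rho),\,p(v(\rho)-c)\big\}\quad\text{for a.e. }\rho\in\Rf.
\]
\item[$(ii)$] If $\Rf=\{\rho_1<\dots<\rho_n\}$, let $v_i:=v(\rho_i)$, $s_i:=(v_{i+1}-v_i)/(\rho_{i+1}-\rho_i)$ for $i<n$, $s_n:=\infty$, and $a_i:=\min\{a_+(\rho_i,v_i),s_i\}$. Then $v\in\Cc_j$ if and only if
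\[
a_i\ge a_-(\rho_i,v_i)\ \text{ for }1\le i\le n,\qquad v_{i-1}\ge\Tf_{\rho_i,v_i,a_i}(\rho_{i-1})\ \text{ for }2\le i\le n.
\]
\end{itemize}
\end{Theorem}

The second condition in \eqref{eq:main} is a strengthened form of convexity. For instance, suppose that $v_2<b$ and that $(v_1,v_2)$ lies on the upper boundary for the two lowest types. Then the condition forces $s_2\ge p(v_2-c)/\rho_2$, whereas convexity only asks that $s_2\ge s_1$.

\subsection{Contracts without lotteries}

\begin{Theorem}\label{th:det}
Let $j\ge1$, let $\Rf\subset(0,\infty)$ be compact, and let $v:\Rf\to\R$.
\begin{itemize}
\item[$(i)$] If $v(\rho_*)\ge b_j$, then each of the statements $v\in\Cc_j$ and $v\in\Cc_j^{\rm det}$ is equivalent to
\begin{equation}\label{eq:lin}
\begin{gathered}
v\text{ is convex and non-decreasing},\\
v(\rho)/\rho\text{ is non-increasing, and }(v(\rho)-C)/\rho\text{ is non-decreasing.}
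\end{gathered}
\end{equation}
\item[$(ii)$] If $v(\rho_*)\ge\gamma_j$, then $v\in\Cc^{\rm one}_j$ if and only if \eqref{eq:lin} holds. The contract can be chosen so that it never liquidates the pool.
\item[$(iii)$] If $\Rf=\{\rho_1<\rho_2\}$ and $R:=\rho_2/\rho_1$, then the sets $\Cc_j^{\rm one}$, $\Cc_j^{\rm det}$ and $\Cc_j$ are all equal to
\[
\big\{(v_1,v_2):\ v_1\ge c,\ \ \max\{v_1,\,C+R(v_1-C)\}\le v_2\le\Phi^{-1}(R\,\Phi(v_1))\big\}.
\]
\end{itemize}
\end{Theorem}

The set in $(iii)$ is the one found in \cite{HPZ}: expanding $\Phi^{-1}(R\,\Phi(\cdot))$ gives the three pieces of their upper boundary. The part of $\Cc_j^{\rm one}$ not covered by $(ii)$ is bounded, since there $c\le v(\rho)\le\gamma_j\rho/\rho_*$. The next result shows that three types behave differently in this part.

\begin{Proposition}\label{pr:sharp}
Let $\Rf=\{\rho_1<\rho_2<\rho_3\}$.
\begin{itemize}
\item[$(i)$] For $\pi<1$ close enough to $1$, the function $v(\rho):=(1-\pi)c+\pi\Phi^{-1}(b\rho/\rho_2)$ belongs to $\Cc_j$ and to the convex hull of $\Cc_j^{\rm one}$, but not to the closure of $\Cc_j^{\rm det}$. Hence $\Cc_j^{\rm one}$, $\Cc_j^{\rm det}$ and their closures are not convex.
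\item[$(ii)$] If $j\ge2$ and $\max\{b,C\}\le u<\gamma_j$, then $v(\rho):=\max\{C+(u-C)\rho/\rho_2,\ u\rho/\rho_2\}$ belongs to $\Cc_j^{\rm det}$ but not to $\Cc^{\rm one}_j$.
\end{itemize}
\end{Proposition}

By taking $\rho_1$ close to $\rho_2$, we can make $v(\rho_1)$ arbitrarily close to $b_j$ in $(i)$, and to $\gamma_j$ in $(ii)$. Since $\gamma_1=b_1$, for every $j$ the two levels in Theorem \ref{th:det} are the smallest ones valid for all sets of types. The proofs for this section are in Appendices \ref{a:main}, \ref{a:det} and \ref{a:sharp}.

\section{Optimal contracts}\label{s:opt}

We give one application. Let the type have an arbitrary distribution $\Pi$ on $\Rf$, and let all types have the reservation utility $R_0$. The investor offers a measurable truthful menu of random contracts, which gives each type at least $R_0$. As in \cite{HPZ}, he recommends to each type one of her optimal strategies $k$. He maximises the $\Pi$-average of $\E^k[\int_0^\tau\mu J_t\dd t-D_\tau]$. Define
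\[
S:=\sum_{i=1}^j\frac{\mu}{\alpha_i},\qquad \eta:=\frac{\mu\varepsilon}{B},\qquad \Gamma:=\max_{x\ge\rho_*}\Big(\eta-\frac1x\Big)^+\Pi([x,\infty)).
\]
Let $x^\star$ be a maximiser if $\Gamma>0$, and $x^\star:=\infty$ otherwise.

\begin{Corollary}\label{co:opt}
If $r=0$ and $R_0\ge\gamma_j$, the investor's value is
\[
\frac{S}{1+\varepsilon}-\frac{R_0-C}{\rho_*}+C\,\Gamma.
\]
It is attained by a single contract which never liquidates. This contract pays $(R_0-C)/\rho_*-(\gamma_j-C)/x^\star$ at time $0$, and then a fee $B/(\varepsilon x^\star)$ per performing loan and per unit of time.
\end{Corollary}

The proof, in Appendix \ref{a:det}, combines the construction behind Theorem \ref{th:det}$(ii)$ with the posted price argument of Myerson \cite{My81} and Riley and Zeckhauser \cite{RZ}. We make no claim about the investor's problem when $r>0$.

\section{Extension to unequal discount rates and efficiencies}\label{s:ext}

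We now consider the model proposed in \cite[Appendix F.2]{HPZ}. There is a bad bank, $\iota=1$, and a good bank, $\iota=2$, with $R:=\rho_2/\rho_1>1$. Bank $\iota$ has discount rate $r_\iota\ge0$. In a pool of size $i$, a loan that she monitors has hazard rate $\alpha_i(1+\nu_\iota)$, where $0\le\nu_2\le\nu_1<\varepsilon$. An unmonitored loan still has hazard rate $\alpha_i(1+\varepsilon)$. Contracts must satisfy the integrability condition for both banks, and there are no lotteries. The credible set is the set of pairs $(U_1,U_2)$ of values of the two banks under one contract.

It is shown in \cite{HPZ} that the upper boundary degenerates when $r_1=r_2$ and $\nu_2<\nu_1$. The remedy suggested there, but not studied, is to assume that
\begin{equation}\label{eq:cond}
r_1+(1+\nu_1)\lambda_i\le r_2+(1+\nu_2)\lambda_i,\qquad 1\le i\le j.
\end{equation}

Each bank taken separately is an instance of the model of Section \ref{s:model}, with $\alpha_i(1+\nu_\iota)$ in place of $\alpha_i$ and $(\varepsilon-\nu_\iota)/(1+\nu_\iota)$ in place of $\varepsilon$. The constant $\Lambda$ is the same for both. We write $\kappa^\iota$, $K^\iota$, $b^\iota$, $c^\iota$, $\Phi_\iota$, $f_\iota$ and $g_\iota$ for the objects attached to bank $\iota$ and to $j$ loans; the superscripts are indices. For $x\ge c^1$, define
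\begin{gather*}
\mathfrak M(x):=c^2+R(x-c^1),\qquad y^\star:=\max\Big\{\frac{R\kappa^1b^1}{\kappa^2},\ c^2+\frac{R\kappa^1b^1}{K^2}\Big\},\\
\mathfrak O(x):=\begin{cases}\Phi_2^{-1}\Big(\Phi_2(y^\star)\big(\Phi_1(x)/b^1\big)^{\kappa^2/\kappa^1}\Big),&x\le b^1,\\ y^\star+R(x-b^1),&x\ge b^1,\end{cases}\qquad \Uf(x):=\max\{\mathfrak M(x),\mathfrak O(x)\}.
\end{gather*}

\begin{Theorem}\label{th:het}
Let $j\geq 1$.
\begin{itemize}
\item[$(i)$] If \eqref{eq:cond} fails, then for every $x>c^1$ the value $U_2$ is unbounded over the contracts with $U_1=x$.
\item[$(ii)$] If \eqref{eq:cond} holds, then for every $x\ge c^1$ the maximum of $U_2$ over the contracts with $U_1=x$ is $\Uf(x)$.
\item[$(iii)$] If \eqref{eq:cond} holds and is strict for at least one $i$, the credible set is
\[
\{(c^1,c^2)\}\cup\big\{(x,y):\ x>c^1,\ c^2<y\le\Uf(x)\big\}.
\]
\end{itemize}
\end{Theorem}

For $r_1=r_2$ and $\nu_1=\nu_2=0$, part $(ii)$ gives the upper boundary of \cite[Theorem 4.1]{HPZ}. Part $(iii)$ shows that the inequality $U_2\ge U_1$, whose validity is questioned in \cite[Appendix F.2]{HPZ}, is false. When $\nu_2<\nu_1$, equality in \eqref{eq:cond} for all $i$ requires $\lambda_1=\dots=\lambda_j$. In that case, and in case $(i)$, we do not compute the lower boundary. The proof is in Appendix \ref{a:het}.

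{\small
\begin{thebibliography}{99}
\bibitem{ADT} T. Alon, P. D\"utting and I. Talgam-Cohen. Contracts with private cost per unit-of-effort. arXiv:2111.09179, 2021.
\bibitem{AEH} G. Alonso Alvarez, I. Ekren and L. Huang. Principal-agent problems with adverse selection: a stochastic target problem formulation. arXiv:2605.01080, 2026.
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara. \emph{Functions of bounded variation and free discontinuity problems}. Oxford University Press, 2000.
\bibitem{BMRV} B. Biais, T. Mariotti, J.-C. Rochet and S. Villeneuve. Large risks, limited liability, and dynamic moral hazard. \emph{Econometrica}, 78, 2010.
\bibitem{Br} P. Br\'emaud. \emph{Point processes and queues: martingale dynamics}. Springer, 1981.
\bibitem{CMG} M. Castiglioni, A. Marchesi and N. Gatti. Designing menus of contracts efficiently: the power of randomization. arXiv:2202.10966, 2022.
\bibitem{CWY} J. Cvitani\'c, X. Wan and H. Yang. Dynamics of contract design with screening. \emph{Management Science}, 59, 2013.
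\bibitem{DT} M. Doepke and R. Townsend. Dynamic mechanism design with hidden income and hidden actions. \emph{Journal of Economic Theory}, 126, 2006.
\bibitem{FP} A. Fernandes and C. Phelan. A recursive formulation for repeated agency with history dependence. \emph{Journal of Economic Theory}, 91, 2000.
\bibitem{HPZ} N. Hern\'andez Santib\'a\~nez, D. Possama\"i and C. Zhou. Bank monitoring incentives under moral hazard and adverse selection. \emph{Journal of Optimization Theory and Applications}, 184, 2020. Numbering as in arXiv:1701.05864.
\bibitem{KP} D. Kr\v sek and D. Possama\"i. Randomisation with moral hazard: a path to existence of optimal contracts. arXiv:2311.13278, 2023.
\bibitem{My81} R. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6, 1981.
\bibitem{My82} R. Myerson. Optimal coordination mechanisms in generalized principal-agent problems. \emph{Journal of Mathematical Economics}, 10, 1982.
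\bibitem{Pa} H. Pag\`es. Bank monitoring incentives and optimal ABS. \emph{Journal of Financial Intermediation}, 22, 2013.
\bibitem{PP} H. Pag\`es and D. Possama\"i. A mathematical treatment of bank monitoring incentives. \emph{Finance and Stochastics}, 18, 2014.
\bibitem{RZ} J. Riley and R. Zeckhauser. Optimal selling strategies: when to haggle, when to hold firm. \emph{Quarterly Journal of Economics}, 98, 1983.
\bibitem{Sa} Y. Sannikov. A continuous-time version of the principal-agent problem. \emph{Review of Economic Studies}, 75, 2008.
\bibitem{TZSD} F. Tian, F. Zhang, P. Sun and I. Duenyas. Funding the real deal: dynamic moral hazard with adverse selection. \emph{Operations Research}, doi:10.1287/opre.2024.1156.
\end{thebibliography}}

\appendix

\section{Proofs for the bank's problem}\label{a:bank}

We use two standard facts on point processes \cite{Br}. First, a predictable process is deterministic up to and including $\tau^1$. Afterwards it is a measurable function of $\tau^1$ and of the later history. Second, if the default intensity $\zeta$ is replaced by $\tilde\zeta$, the density process is the product of the ratios $\tilde\zeta/\zeta$ at past defaults, multiplied by $\exp\big(-\int_0^t(\tilde\zeta_s-\zeta_s)\dd s\big)$.

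\begin{proof}[Proof of Lemma \ref{le:C}]
The definition of $C_i$ gives $rC_i+\Lambda_i\Delta_i=Bi$ and $(r+\Lambda_i)\Delta_i=Bi-rC_{i-1}$. By induction, $0\le rC_i\le Bi$ and $0<\Delta_i\le c_i<b_i$. When $J_{t-}=i$, the $\P^k$-drift of $\e^{-rt}C_{J_t}+\int_0^t\e^{-rs}Bk_s\dd s$ is $\e^{-rt}$ times
\[
Bk_t-rC_i-\alpha_i(i+\varepsilon k_t)\Delta_i=-(i-k_t)\varepsilon\alpha_i(b_i-\Delta_i).
\]
This is non-positive, and vanishes if $k_t=i$. We conclude by stopping at $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:ode}]
Strategies are functions of time and of past default times. They form a separable set for local convergence in $\dd t\otimes\dd\P^0$-measure. Since the densities are bounded, $a$ and $m$ are continuous for this convergence, by dominated convergence. The supremum in \eqref{eq:U} can thus be taken over a countable family which does not depend on the contract. It follows that $W$ is measurable, and that nearly optimal strategies after $\tau^1$ can be chosen measurably in $\tau^1$. Conditioning on $\tau^1$, we get
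\[
V(t)=\sup_{k(\cdot)}\int_{(t,\infty)}\e^{-\int_t^s(\kappa+\delta k(l)/j)\dd l}\Big(\rho\,\dd D(s)+\big[Bk(s)+(\lambda+\delta k(s)/j)W(s)\big]\dd s\Big),
\]
where $k(\cdot)$ is deterministic. Integrability of $X$ gives $\int\e^{-\kappa s}(\dd D(s)+W(s)\dd s)<\infty$.

Fix $T>0$. On $[0,T]$, the function $V$ is the value of the same deterministic problem with horizon $T$ and terminal reward $V(T)$. As $f$ is Lipschitz, the equation of the lemma has a unique solution $\hat V$ with $\hat V(T)=V(T)$. We have
\[
f(u,w)=\min_{0\le k\le j}\big\{ru+(\lambda+\delta k/j)(u-w)-Bk\big\}.
\]
Integration by parts then shows that $\hat V$ dominates the payoff of every $k(\cdot)$, with equality for $k=j\mathbf 1_{\{\hat V-W<b\}}$. Hence $V=\hat V$.
\end{proof}

We next measure time by the amount of monitoring. For a strategy which equals $k(\cdot)$ up to $\tau^1$, set
\begin{gather*}
\chi(t):=\int_0^t\Big(1-\frac{k(l)}j\Big)\dd l,\qquad \sigma_y:=\inf\{t:\chi(t)\ge y\},\\
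G(y):=\e^{-K(\sigma_y-y)},\qquad F:=\int_0^\infty\kappa\e^{-\kappa y}G(y)\dd y.
\end{gather*}
The function $G$ is non-increasing with values in $[0,1]$. The discounted probability of no default up to $t$ is $E(t):=\e^{-Kt+\delta\chi(t)}$. The change of variable $y=\chi(t)$ gives $F=\int_0^\infty\kappa\chi'E\,\dd t$. Since $-E'=(\kappa\chi'+K(1-\chi'))E$, we also have $1-F=\int_0^\infty K(1-\chi')E\,\dd t$. Therefore
\begin{equation}\label{eq:F}
m(k)=c(1-F)+\E^k[Y],\qquad Y:=\int_{\tau^1}^\tau\e^{-rt}Bk_t\dd t.
\end{equation}

\begin{proof}[Proof of Lemma \ref{le:elem}]
The first claim follows from \eqref{eq:U}.

$(i)$ Pay $a$ at time $0$ and nothing later. Maintain the pool with probability $\vartheta$ at the first default, and surely afterwards. By \eqref{eq:F} and Lemma \ref{le:C}, never monitoring is optimal for $\vartheta=0$ and for $\vartheta=1$. Each payoff is affine in $\vartheta$, so the profile is $a\rho+c+\vartheta(C-c)$.

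$(ii)$ By the two formulas for $F$, the payoff of a strategy is $Fa\rho+(1-F)(c+a\rho/p)$. Both $F=0$ and $F=1$ are possible.

$(iii)$ If $\theta\equiv0$ and nothing is paid before $T$, Lemma \ref{le:ode} gives
\begin{equation}\label{eq:delay}
\Phi(U(\rho))=\e^{-\kappa T}\Phi(V(T-)).
\end{equation}
Here $V(T-)=c+L\rho$.

$(iv)$ Choose $T\geq0$ such that $a:=\e^{\kappa T}b/x\ge b/\rho_*$, and start the fee of $(ii)$ at time $T$. For $\rho\ge\rho_*$ we have $V(T-)=a\rho\geq b$, and \eqref{eq:delay} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:scale}]
Parts $(i)$ and $(ii)$ are preserved by averaging, so it is enough to prove them for a contract.

$(i)$ The profile is a supremum of affine functions with non-negative slopes and with intercepts in $[0,C]$.

$(ii)$ Never monitoring gives at least $c$. Now fix a strategy $k$, and define $s>0$ by $z=\e^{-\kappa s}$, so that $\e^{-\delta s}=z^{p-1}$. Let $\tilde k$ equal $j$ on $[0,\sigma_s\wedge\tau^1]$, and $k$ afterwards. Since $\tilde k\ge k$, the density process $Z$ of $\P^{\tilde k}$ with respect to $\P^k$ satisfies
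\[
Z_t\ge\e^{-\delta\chi(t\wedge\tau^1\wedge\sigma_s)}\ge z^{p-1}.
\]
The variable $Y$ is the same for both strategies, so $\E^{\tilde k}[Y]\ge z^{p-1}\E^k[Y]$. For later use we keep a remainder in the corresponding bound for $X$. Write
\[
X'':=\mathbf 1_{\{\tau^1>\sigma_{s/2}\}}\int_{(\sigma_{s/2},\tau]}\e^{-rt}\dd D_t,\qquad X':=X-X''.
\]
We have $\E^{\tilde k}[X]=\E^k[\int_{[0,\tau]} Z_t\e^{-rt}\dd D_t]$, and $Z_t\ge\e^{-\delta s/2}$ at the payments counted in $X'$. Hence
\[
a(\tilde k)\ge z^{p-1}a(k)+\big(\e^{-\delta s/2}-\e^{-\delta s}\big)\E^k[X'].
\]
The monitoring time of $\tilde k$ is $(\chi-s)^+$. The quantity $F$ attached to $\tilde k$ is therefore
\[
\tilde F=\e^{-\delta s}\int_s^\infty\kappa\e^{-\kappa y}G(y)\dd y=z^p\int_0^\infty\kappa\e^{-\kappa y}G(y+s)\dd y.
\]
Inserting these estimates and \eqref{eq:F} into $U(z\rho)\ge z\rho\,a(\tilde k)+m(\tilde k)$, we obtain
\begin{align}
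U(z\rho)-c-z^p\big(\rho\,a(k)+m(k)-c\big)\ge{}& z\rho\big(\e^{-\delta s/2}-\e^{-\delta s}\big)\E^k[X']+(z^{p-1}-z^p)\E^k[Y]\nonumber\\
&+cz^p\int_0^\infty\kappa\e^{-\kappa y}\big(G(y)-G(y+s)\big)\dd y.\label{eq:rem}
\end{align}
The three terms on the right are non-negative. Taking the supremum over $k$ proves $(ii)$.

$(iii)$ By $(i)$, the left derivative of $U$ is at least $a_-$. The functions $U/\rho$ and $(U-c)/\rho^p$ are non-increasing, so the right derivative is at most $a_+=g(U)/(\kappa\rho)$. By $(i)$ and $(ii)$, either $U\equiv c$ or $U>c$ everywhere. In the second case $(\log\Phi(U))'=\kappa U'/g(U)\le1/\rho$ a.e.
\end{proof}

\section{Proof of the main theorem}\label{a:main}

\begin{proof}[Proof of Proposition \ref{pr:least}]
Write $\Tf:=\Tf_{\rho,u,a}$. Convexity gives $U(z)\ge m+az$ for all $z$. It remains to consider $m<c$ and $z<x$, where Proposition \ref{pr:scale}$(ii)$ gives
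\[
U(z)-c\ge(z/x)^p\,(U(x)-c)\ge(z/x)^p\,(m+ax-c)=\Tf(z)-c.
\]
For the converse, use Lemma \ref{le:elem}$(i)$ if $m\ge c$. If $m<c$, then
\[
\Tf(z)=(1-\pi)c+\pi\,\Phi^{-1}(bz/x).
\]
So we draw the contract of Lemma \ref{le:elem}$(iv)$ with probability $\pi$, and the contract $(\theta,D)=(0,0)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
A direct computation shows that $\Tf_{\rho,u,a}$ solves on $(0,\infty)$
\begin{equation}\label{eq:Tode}
\Tf'(z)=\min\big\{a,\ p(\Tf(z)-c)/z\big\}.
\end{equation}
The right-hand side is locally Lipschitz in $\Tf$ and non-decreasing in $a$. By comparison, if two solutions $\Tf$ and $\hat\Tf$ have parameters $a\ge\hat a$ and satisfy $\Tf(z_0)\le\hat\Tf(z_0)$, then $\Tf\le\hat\Tf$ on $(0,z_0]$.

Suppose that a profile $U$ supports $v$ at $\rho$, and let $a\in\partial U(\rho)$. Then $v(z)\ge v(\rho)+a(z-\rho)$ on $\Rf$. With Proposition \ref{pr:scale}$(iii)$, this gives $a_-(\rho,v(\rho))\le a\le a_v(\rho)$. For $z<\rho$ in $\Rf$, Proposition \ref{pr:least} and the comparison give
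\[
v(z)\ge U(z)\ge\Tf_{\rho,v(\rho),a}(z)\ge\Tf_{\rho,v(\rho),a_v(\rho)}(z).
\]
Conversely, assume \eqref{eq:main}. The first condition implies $v(\rho)\ge c$, so that $\Tf_{\rho,v(\rho),a_v(\rho)}$ is defined. This function lies below $v$ to the left of $\rho$ by assumption. To the right of $\rho$ it is affine, and lies below $v$ by the definition of $a_v(\rho)$. The lottery of Proposition \ref{pr:least} thus supports $v$ at $\rho$.

$(i)$ If $v\in\Cc_j$, then at each $\rho\in\Rf$ it has a supporting line with slope in $[a_-,a_+]$. These lines have non-negative intercepts, so their slopes lie in $[0,v(\rho_*)/\rho_*]$. Hence $v$ is convex and Lipschitz, and satisfies the stated inequalities.

Conversely, these inequalities extend by continuity to the one-sided derivatives of $v$. They also show that $(v-c)/\rho^p$ is non-increasing on $\Rf$. Let $a$ be a one-sided derivative of $v$ at $\rho$. The first part of the proof of Proposition \ref{pr:least} applies to $v$, because $z\in\Rf$ and $z<x\le\rho$ imply $x\in\Rf$. Therefore $v\ge\Tf_{\rho,v(\rho),a}$ on $\Rf$, and $v\in\Cc_j(\rho)$.

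$(ii)$ If $v\in\Cc_j$, then $v$ is convex, so $a_v(\rho_i)=a_i$ and the conditions are necessary. Conversely, assume that they hold, and let $\Tf_i:=\Tf_{\rho_i,v_i,a_i}$. This function is convex, so $\Tf_i(\rho_{i-1})\le v_{i-1}$ implies $s_{i-1}\le a_i$. Thus $a_1\le s_1\le a_2\le s_2\le\cdots$, which gives $\Tf_i(\rho_l)\le v_l$ for $l\ge i$. We also have $a_i\ge a_{i-1}$ and $\Tf_i(\rho_{i-1})\le\Tf_{i-1}(\rho_{i-1})$. By comparison, $\Tf_i\le\Tf_{i-1}$ on $(0,\rho_{i-1}]$. Induction on $i$ gives $\Tf_i(\rho_l)\le v_l$ for $l<i$.
\end{proof}

\section{Proofs for contracts without lotteries}\label{a:det}

\begin{proof}[Proof of Theorem \ref{th:det}]
Every $v\in\Cc_j$ is a pointwise maximum of profiles on $\Rf$. By Proposition \ref{pr:scale}, it satisfies \eqref{eq:lin} and $v\ge c$, and $\Phi(v(\rho))/\rho$ is non-increasing. This proves necessity in all three parts.

For sufficiency in $(i)$ and $(ii)$, assume \eqref{eq:lin} and fix $\rho\in\Rf$. The chords of $v$ ending at $\rho$ have slope at most $v(\rho)/\rho$. Those starting at $\rho$ have slope at least $a_-(\rho,v(\rho))$, and $a_-(\rho,v(\rho))\le v(\rho)/\rho$. By convexity, $v$ has at $\rho$ a supporting line $z\mapsto m+az$ with $a\ge0$ and $m\in[0,C]$.

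\medskip
$(i)$ If $m\ge c$, this line is a profile by Lemma \ref{le:elem}$(i)$. Otherwise $a>0$. If $m=0$, take the contract of Lemma \ref{le:elem}$(ii)$. If $0<m<c$, take that of Lemma \ref{le:elem}$(iii)$, with $\e^{-\kappa T}=m/c$ and $L=\e^{\kappa T}a$. In both cases the profile equals $m+az$ wherever $m+az\ge b$. Being non-decreasing, it is at most $b$ elsewhere. Since $v\ge b$ on $\Rf$, the contract supports $v$ at $\rho$.

\medskip
$(ii)$ We construct a contract under which each type monitors up to her own deterministic date.

\smallskip
$\bullet$ {\bf Step 1: the dates.} Extend $v$ to $[\rho_*,\infty)$ as the supremum of the supporting lines above. Their slopes are at most $v(\rho_*)/\rho_*$, so the extension is finite, and it satisfies \eqref{eq:lin}. Thus $\bar m(\rho):=v(\rho)-\rho v'(\rho+)$ is non-increasing, with values in $[0,C]$.

When the pool is never liquidated, $M(T):=\E^0[\e^{-rT}C_{J_T}]$ decreases continuously and strictly from $M(0)=C$ to $M(\infty)=0$. By Lemma \ref{le:C}, it is the expected private benefit of monitoring all loans until $T$ and none afterwards. Define
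\[
T(\rho):=M^{-1}(\bar m(\rho))\in[0,\infty],\qquad y(t):=1\big/\inf\{\rho\ge\rho_*:T(\rho)>t\}.
\]
The function $T$ is non-decreasing. The function $y$ is non-increasing and right-continuous, with values in $[0,1/\rho_*]$, and
\begin{equation}\label{eq:sign}
\rho y(t)\ge1\ \text{ for }t<T(\rho),\qquad \rho y(t)\le1\ \text{ for }t\ge T(\rho).
\end{equation}

\smallskip
$\bullet$ {\bf Step 2: the contract.} Let $d_i:=b_i-\Delta_i>0$ and $Q_i:=d_1+\dots+d_i=\gamma_i-C_i$. Take $\theta\equiv1$, $D_0=\ell\ge0$, and for $t>0$
\begin{equation}\label{eq:one}
\dd D_t:=y(t)\big(rQ_{J_{t-}}+\Lambda_{J_{t-}}d_{J_{t-}}\big)\dd t-Q_{J_{t-}}\dd y(t).
\end{equation}
This process is predictable and non-decreasing. Put $H_t:=C_{J_t}+\rho y(t)Q_{J_t}$, which is bounded and vanishes at $\tau$. When $J_{t-}=i$, the $\P^k$-drift of $\e^{-rt}H_t+\int_{(0,t]}\e^{-rs}(\rho\,\dd D_s+Bk_s\dd s)$ is $\e^{-rt}$ times
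\[
Bk_t-rC_i+\rho y(t)\Lambda_id_i-\alpha_i(i+\varepsilon k_t)\big(\Delta_i+\rho y(t)d_i\big)=(i-k_t)\,\varepsilon\alpha_id_i\,\big(\rho y(t)-1\big).
\]
Here the terms in $\dd y$ have cancelled, and we have used $rC_i+\Lambda_i\Delta_i=Bi$. The same identity gives
\[
\psi(i):=\varepsilon\lambda_id_i=\frac{Bi+\varepsilon rC_i}{1+\varepsilon}.
\]
With $\psi(0):=0$, the function $\psi$ is increasing. We conclude that
\begin{equation}\label{eq:pay}
\rho\,a(k)+m(k)=\rho\ell+H_0+\E^k\bigg[\int_0^\tau\e^{-rt}\Big(1-\frac{k_t}{J_{t-}}\Big)\psi(J_{t-})\big(\rho y(t)-1\big)\dd t\bigg].
\end{equation}

\smallskip
$\bullet$ {\bf Step 3: the best responses.} For $s\le t$, let $P(s,i):=\E^0[\psi(J_t)\,|\,J_s=i]$. This is non-decreasing in $i$, because two independent copies of a pure death chain cannot cross without meeting. Shirking raises the default intensity, so $P(s,J_s)$ is a $\P^k$-supermartingale. Hence $\E^k[\psi(J_t)]\le\E^0[\psi(J_t)]$. By \eqref{eq:sign}, the expectation in \eqref{eq:pay} is at most
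\[
\int_0^{T(\rho)}\e^{-rt}\big(\rho y(t)-1\big)\E^0[\psi(J_t)]\dd t.
\]
Equality holds if the bank monitors all loans until $T(\rho)$ and none afterwards. This strategy is therefore optimal, and its private benefit is $\bar m(\rho)$.

The profile $U$ thus has at each $\rho\ge\rho_*$ a supporting line with intercept $\bar m(\rho)$. It follows that $(U/\rho)'=-\bar m/\rho^2=(v/\rho)'$ a.e., so $(U-v)/\rho$ is constant. Finally $\rho_*y\le1$, and \eqref{eq:pay} gives
\[
U(\rho_*)-\rho_*\ell=C+\rho_*y(0)Q_j\le\gamma_j\le v(\rho_*).
\]
Some $\ell\ge0$ therefore gives $U(\rho_*)=v(\rho_*)$, and then $U=v$ on $[\rho_*,\infty)$.

\medskip
$(iii)$ Let $(v_1,v_2)$ belong to the stated set, and let $m+a\rho$ be the line through $(\rho_1,v_1)$ and $(\rho_2,v_2)$. The lower bound on $v_2$ gives $a\ge0$ and $m\le C$. If $m\ge c$, we use Lemma \ref{le:elem}$(i)$. If $m<c$, consider
\[
\ell\longmapsto\frac{\Phi(v_2-\ell\rho_2)}{\rho_2}-\frac{\Phi(v_1-\ell\rho_1)}{\rho_1},\qquad 0\le\ell\le\frac{v_1-c}{\rho_1}.
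\]
This function is non-positive at $0$. It is positive at the other endpoint, where $v_2-\ell\rho_2=c+(R-1)(c-m)>c$. At some $\ell$, the two ratios therefore have a common positive value $b/x$. Add the initial payment $\ell$ to the contract of Lemma \ref{le:elem}$(iv)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:opt}]
The compensator of the sum of $1/\alpha_{J_{t-}}$ over default times is $\int(J_t+\varepsilon k_t)\dd t$. Since $r=0$, this gives $\E^k[\int_0^\tau\mu J_t\dd t]\le S-\eta\,m(k)$, with equality if the pool is never liquidated. Note also that $S-\eta C=S/(1+\varepsilon)$.

Consider a menu, and let $a(\rho)$ and $m(\rho)$ be the expected payments and private benefits of type $\rho$. Each type can imitate any other, so $z\mapsto a(\rho)z+m(\rho)$ supports the utility $v$ at $\rho$. Extend $v$ to $[\rho_*,\infty)$ as the supremum of these lines, and extend $a$ and $m$ by choosing supporting lines. Then $n:=C-m$ is non-decreasing with values in $[0,C]$. Integrating $(v/\rho)'=-m/\rho^2$ gives
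\[
a(\rho)=\frac{v(\rho_*)-C}{\rho_*}+\frac{n(\rho)}\rho+\int_{\rho_*}^\rho\frac{n(z)}{z^2}\dd z.
\]
The investor's payoff is therefore at most
\[
\frac S{1+\varepsilon}-\frac{R_0-C}{\rho_*}+\int\bigg[\Big(\eta-\frac1\rho\Big)n(\rho)-\int_{\rho_*}^\rho\frac{n(z)}{z^2}\dd z\bigg]\Pi(\dd\rho).
\]
The last term is linear in $n$. For the indicator of a half-line $A$ with left endpoint $x\ge\rho_*$, it equals $(\eta-1/x)\Pi(A)\le\Gamma$. As $n=\int_0^C\mathbf 1_{\{n>l\}}\dd l$, the term is at most $C\Gamma$.

The contract in the statement is \eqref{eq:one} with $y\equiv1/x^\star$, and its initial payment is non-negative because $R_0\ge\gamma_j$. By \eqref{eq:pay}, type $\rho_*$ receives $R_0$. It is optimal for the types $\rho\ge x^\star$ always to monitor, and for the others never to monitor. Their expected payments are $(R_0-C)/\rho_*+C/x^\star$ and $(R_0-C)/\rho_*$ respectively, so the bound is attained.
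\end{proof}

\section{Sharpness of the two levels}\label{a:sharp}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
Set $R:=\rho_3/\rho_2$ and $z:=\rho_1/\rho_2$.

\smallskip
$(i)$ The two memberships follow from Lemma \ref{le:elem}$(i)$ and $(iv)$. We show that near equality in the scaling inequality forces a large temptation value for $\rho_3$. This is akin to the absorption property in \cite[Proposition 5.3]{HPZ}.

Suppose that $v$ is in the closure of $\Cc_j^{\rm det}$, and let $w:=\pi(b-c)$. The contracts intended for $\rho_2$ then have profiles $U_n$ with
\[
U_n(\rho_2)\to c+w,\qquad\limsup U_n(\rho_1)\le c+z^pw,\qquad\limsup U_n(\rho_3)\le v(\rho_3).
\]
Let $k_n$ be $1/n$-optimal for $\rho_2$, and apply \eqref{eq:rem} with $\rho=\rho_2$. Each of the three terms on the right tends to $0$. By Helly's theorem, we may assume that $G_n$ converges pointwise. The limit is monotone and satisfies $G(y)=G(y+s)$ a.e., so it equals a constant $\bar F\in[0,1]$ on $(0,\infty)$. Thus $F_n\to\bar F$, and \eqref{eq:F} gives
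\[
\rho_2\,\E^{k_n}[X_n'']\longrightarrow w+c\bar F>0.
\]
In particular $\sigma_{s/2}$ is finite for large $n$. Let type $\rho_3$ monitor all loans on $[0,\sigma_{s/2}\wedge\tau^1]$, and follow $k_n$ afterwards. On $\{\tau^1>\sigma_{s/2}\}$, the density with respect to $\P^{k_n}$ is $\e^{\delta(\sigma_{s/2}-s/2)}=G_n(s/2)^{-q}$. Hence
\[
U_n(\rho_3)\ge\rho_3\,G_n(s/2)^{-q}\,\E^{k_n}[X_n''].
\]
The left-hand side is bounded, so $\bar F>0$. The weighted inequality of arithmetic and geometric means now gives
\[
(1-\pi)c+\pi Rb=v(\rho_3)\ge R\bar F^{-q}(w+c\bar F)=Rb\,\bar F^{-q}\Big(\frac\pi p+q\bar F\Big)\ge Rb\,\pi^{1/p}.
\]
The difference between the first and last expressions vanishes at $\pi=1$, where its derivative is $(R-1)c>0$. It is therefore negative for $\pi<1$ close to $1$, a contradiction.

\smallskip
$(ii)$ The line $C+(u-C)\rho/\rho_2$ is a profile, and it supports $v$ at $\rho_1$ and $\rho_2$. The profile of Lemma \ref{le:elem}$(ii)$ with $a=u/\rho_2$ equals $v$ at $\rho_2$ and $\rho_3$. It is convex and tends to $c\le C$ at $0$, so it is below $v$ at $\rho_1$. Thus $v\in\Cc_j^{\rm det}$.

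Suppose that $v$ is the restriction of the profile $U$ of a contract. By convexity, $\sup_km(k)=U(0+)\ge C$. The density $\dd\P^k/\dd\P^0$ has a positive lower bound $\e^{-\varepsilon\tau\max_i\lambda_i}$ which does not depend on $k$. Lemma \ref{le:C} therefore implies $J_\tau=0$ a.s. We also have $U(\rho_3)=RU(\rho_2)$. We prove by induction on $j\geq0$ that these two properties imply $U(\rho_2)\ge\gamma_j$, which contradicts $u<\gamma_j$.

The case $j=0$ is trivial. For $j\geq1$, let $V_l$ and $W_l$ be the functions of Lemma \ref{le:ode} for type $\rho_l$. Put $h:=V_2-W_2$, $A:=RV_2-V_3$ and $\hat A:=RW_2-W_3$. Both $A$ and $\hat A$ are non-negative by Proposition \ref{pr:scale}$(i)$. The payments cancel in $A$, which is thus absolutely continuous with $A(0)=0$. The slopes of $\varphi$ lie in $[\lambda,\Lambda]$, so
\[
A'=rA+R\varphi(h)-\varphi(Rh-A+\hat A)\le KA-\lambda\hat A-\delta\big[(Rb-Rh)^+-(b-Rh)^+\big].
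\]
The bracket is non-negative, and it is positive when $h<b$. Gronwall's lemma gives $A\equiv0$, and then $\hat A=0$ and $h\ge b$ a.e. If $j\ge2$, then $\theta(t)=1$ for a.e. $t$, and the continuation contract satisfies the induction hypothesis. In all cases $W_2\ge\gamma_{j-1}$ a.e., and so $V_2\ge\gamma_j$ a.e. By right-continuity, $U(\rho_2)\ge V_2(0)\ge\gamma_j$.
\end{proof}

\section{Proofs for unequal discount rates}\label{a:het}

\begin{Lemma}\label{le:deg}
Let $\{\iota,\iota'\}=\{1,2\}$, and suppose that $r_\iota+(1+\nu_\iota)\lambda_i<r_{\iota'}+(1+\nu_{\iota'})\lambda_i$ for some $i\le j$. Then there is a sequence of contracts for $j$ loans along which $U_\iota\to\infty$ and $U_{\iota'}\to c^{\iota'}$.
\end{Lemma}

\begin{proof}
We use induction on $j\geq i$. If $j=i$, choose $\beta\in(\kappa^\iota,\kappa^{\iota'})$. Take the contract of Lemma \ref{le:elem}$(iii)$ with $L=\e^{\beta T}$, and let $T\to\infty$.

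If $j>i$, take a sequence for $j-1$ loans, with values $\hat U_\iota\to\infty$ and $\hat U_{\iota'}$ bounded. Pay nothing before the first default. At that time, start the contract for $j-1$ loans with probability $\vartheta:=\hat U_\iota^{-1/2}$, and liquidate otherwise. None of these contracts has an initial payment, so the payments remain predictable. We have $U_\iota\ge\vartheta\hat U_\iota\Lambda/K^\iota$ and $c^{\iota'}\le U_{\iota'}\le c^{\iota'}+\vartheta\hat U_{\iota'}$.
\end{proof}

\begin{Lemma}\label{le:ratio}
Under \eqref{eq:cond}, we have $r_1\le r_2$, and $U_2\le RU_1$ for every contract on at most $j$ loans.
\end{Lemma}

\begin{proof}
The first claim holds because $\nu_2\le\nu_1$. Let both banks use the same strategy $k$. Consider $\e^{(r_2-r_1)t}$ times the density process of the probability of bank $1$ with respect to that of bank $2$. Its jumps are upward. Between jumps, with $i$ loans left, its logarithmic derivative is $r_2-r_1-(\nu_1-\nu_2)\alpha_i(i-k_t)\geq0$. So it is at least $1$. Both $a(k)$ and $m(k)$ are thus at least as large for bank $1$ as for bank $2$, and the claim follows from $R>1$.
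\end{proof}

\begin{Lemma}\label{le:super}
Under \eqref{eq:cond}, the function $\Uf$ is Lipschitz. There is a Borel function $s\ge R$, equal to $\Uf'$ a.e., such that
\begin{equation}\label{eq:super}
s(x)f_1(x,w_1)\le f_2(\Uf(x),w_2)\qquad\text{for all }x\ge c^1\text{ and }0\le w_2\le Rw_1.
\end{equation}
\end{Lemma}

\begin{proof}
On $(c^1,b^1)$ we have $\mathfrak O'=g_2(\mathfrak O)/g_1$. Near $c^1$, the function $\mathfrak O-c^2$ is a multiple of $(x-c^1)^{K^2/K^1}$, and $K^2\ge K^1$. So $\Uf$ is Lipschitz.

\smallskip
$\bullet$ {\bf Step 1.} Let $\mathfrak S(x):=g_2^{-1}(Rg_1(x))$, so that $\mathfrak S(c^1)=c^2$ and $\mathfrak S(b^1)=y^\star$. We claim that $\mathfrak S\le\Uf$. On $[b^1,\infty)$ we have $\mathfrak S'\le R\kappa^1/\kappa^2\le R$, hence $\mathfrak S\le\mathfrak O$.

On $[c^1,b^1]$, the function $\mathfrak S-\mathfrak M$ is convex and vanishes at $c^1$. Suppose that it is positive at $x_0$. Then $\mathfrak S'\ge R=g_2(\mathfrak S)/g_1$ a.e. on $[x_0,b^1]$. If we had $\mathfrak S(x_0)>\mathfrak O(x_0)$, the difference $\mathfrak S-\mathfrak O$ would be non-decreasing from $x_0$ on, since $g_2$ is increasing. This contradicts $\mathfrak S(b^1)=\mathfrak O(b^1)$, and the claim is proved.

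Set $s(x):=\mathfrak O'(x)$ if $x<b^1$ and $\mathfrak O(x)>\mathfrak M(x)$, and $s(x):=R$ otherwise. Then $s=\Uf'$ a.e. In the first case $sg_1=g_2(\Uf)\ge g_2(\mathfrak S)=Rg_1$. In the second, $sg_1=g_2(\mathfrak S)\le g_2(\Uf)$. So we always have
\begin{equation}\label{eq:zero}
s\ge R,\qquad sg_1\le g_2(\Uf).
\end{equation}

\smallskip
$\bullet$ {\bf Step 2.} As $f_2$ decreases in its second argument, we may take $w_2=Rw_1$. If $x\le b^1$, then
\[
f_1(x,w_1)=g_1(x)-\Lambda w_1,\qquad f_2(\Uf(x),Rw_1)\ge g_2(\Uf(x))-\Lambda Rw_1,
\]
and \eqref{eq:super} follows from \eqref{eq:zero}. If $x>b^1$, put $l:=\min\{w_1,x-b^1\}$. Since $\Uf$ has slope $R$ on $[b^1,\infty)$,
\[
Rf_1(x,w_1)-f_2(\Uf(x),Rw_1)=Rf_1(x-l,w_1-l)-f_2\big(\Uf(x-l),R(w_1-l)\big)+R(r_1-r_2)l.
\]
Either $w_1-l=0$ or $x-l=b^1$. The right-hand side is then non-positive, by \eqref{eq:zero} or by the previous case.
\end{proof}

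\begin{proof}[Proof of Theorem \ref{th:het}]
$(i)$ Apply Lemma \ref{le:deg} with $\iota=2$, and add the initial payment which brings $U_1$ up to $x$.

\smallskip
$(ii)$ The graph of $\mathfrak M$ is attained by $\theta\equiv0$ and an initial payment. The constant fee $\kappa^1b^1/\rho_1$, with $\theta\equiv0$, gives the pair $(b^1,y^\star)$. By \eqref{eq:delay}, delaying this fee gives the graph of $\mathfrak O$ over $(c^1,b^1]$. Adding an initial payment to it gives the graph over $[b^1,\infty)$. Thus the graph of $\Uf$ is attained.

Now take any contract, and let $V_\iota$ and $W_\iota$ be given by Lemma \ref{le:ode}. By Lemma \ref{le:ratio}, $W_2\le RW_1$ and $V_2\le RV_1$. Since $\Uf\ge\mathfrak M$, the gap $A:=V_2-\Uf(V_1)$ is at most $Rc^1-c^2$.

We use the chain rule for a Lipschitz function of a function of finite variation \cite[Proposition 3.92 and Theorem 3.99]{AFP}. It states that the continuous part of $\dd\,\Uf(V_1)$ is $s(V_1)$ times the continuous part of $\dd V_1$, for any Borel version $s$ of $\Uf'$. Since $s\ge R$, payments cannot decrease $A$, whether they are continuous or not. By \eqref{eq:super},
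\[
\dd A\ge\big(f_2(V_2,W_2)-f_2(\Uf(V_1),W_2)\big)\dd t.
\]
The right-hand side is at least $\kappa^2A\,\dd t$ while $A>0$. If $A(0-)$ were positive, $A$ would grow without bound. Hence $U_2\le\Uf(U_1)$.

\smallskip
$(iii)$ We always have $U_\iota\ge c^\iota$. Suppose that equality holds for one bank. By considering the strategy of never monitoring, we see that almost surely nothing is paid and $\tau=\tau^1$. All our probabilities are equivalent, so $(U_1,U_2)=(c^1,c^2)$. Together with $(ii)$, this proves one inclusion.

Conversely, let $x>c^1$ and $c^2<y\le\Uf(x)$. Put $\xi:=y-Rx$ and $\xi_0:=c^2-Rc^1$. It is enough to find a contract with $U_2-RU_1=\xi$ and $U_2\le y$, since an initial payment then leads to $(x,y)$.

If $\xi\ge\xi_0$, there is by continuity some $x'\in[c^1,x]$ with $\Uf(x')-Rx'=\xi$, and we use $(ii)$. If $\xi<\xi_0$, Lemma \ref{le:deg} with $\iota=1$ gives a contract with $U_2\le y$ and $U_2-RU_1<\xi$. Multiply its payments, and its probability of maintaining the pool at the first default, by $\zeta\in[0,1]$. The payoff of each strategy is then a polynomial in $\zeta$ of degree at most two, with non-negative coefficients which are bounded uniformly in the strategy. So $U_1$ and $U_2$ are continuous and non-decreasing in $\zeta$. At $\zeta=0$ we have $U_2-RU_1=\xi_0$, and an intermediate value of $\zeta$ gives the required contract.
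\end{proof}

\end{document}
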